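# Private Boosting from a Three-Point Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Boosting for Queries theorem of Dwork, Rothblum and Vadhan turns a private mechanism that answers most queries into one that answers all of them. We give a short proof from first principles, for the same algorithm and with bounds at least as good. The privacy analysis compares the runs on two adjacent databases with a third, fictitious run. Convexity of a function of one variable shows that a transcript much likelier in the first run than in the second is far likelier still in the third. Summing over transcripts gives privacy. No composition theorem, divergence or concentration inequality is used. The same inequality yields two other results of their paper: the advanced composition theorem, and private synopses for arbitrary low-sensitivity queries.

## 1 Background and Summary of Results

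**Boosting for Queries.** A *synopsis* of a database is a data structure from which one can estimate the answers to a set $\mathcal Q$ of queries. Suppose that, given samples from any distribution on $\mathcal Q$, we can privately produce a synopsis that is accurate on somewhat more than half of the distribution's mass. The main theorem of Dwork, Rothblum and Vadhan [6, Theorem 4.1] says that about $\log|\mathcal Q|$ such synopses can be combined, still privately, into one that is accurate on all of $\mathcal Q$.

**Earlier Proofs.** Accuracy follows from the potential argument for AdaBoost [8, 14]. The difficulty is privacy: the booster draws many samples from distributions that depend on the database, and it must pay only for the square root of their number. The proof in [6] (see also [5]) bounds the worst-case privacy loss of one sample, deduces a bound on its expected loss, and applies Azuma's inequality.

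The shortest later route we know uses concentrated differential privacy [1, 2, 15]. It has four steps:

1. Bound the exponential moments of the privacy loss of one sample, by a hyperbolic inequality [1, Proposition 3.3] or by Hoeffding's lemma [2, 12].
2. Show that such bounds compose under adaptivity [1, Lemma 2.3].
3. Convert the moment bound into differential privacy through a tail bound [1, Lemma 3.5].
4. Extend this calculus to allow exceptional events, so that the interleaved calls to the weak mechanism can be included [1, Section 8].

Another route simulates every step by randomized response and then applies a tail bound [10].

**Summary of Results.** We replace the first three steps by a comparison of two slopes of a convex function (Lemma 3.1). The lemma concerns one fixed transcript, so adaptivity needs no separate argument. It can also be multiplied by the weak mechanism's probabilities, which reduces the fourth step to a union bound. The entire proof of the main theorem is Lemma 3.1 together with Section 4.

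Two further results of [6] follow from the lemma, though neither is needed for the main theorem. They are advanced composition (Theorem 3.3) and synopses with error roughly $\sqrt n\log|\mathcal Q|$ for arbitrary queries of sensitivity one (Theorem 5.1). We do not treat the counting-query application or Boosting for People.

**The Closest Work.** The convexity we use is the computation inside the usual proof of Hoeffding's lemma. Zou [17] recently applied it to a fixed transcript of exponential mechanisms, and observed that a steep log-likelihood forces a much larger likelihood at a distant input. Zou then perturbs the input histogram to obtain a new mechanism with pure privacy for statistical queries. Here the distant input is a single point in the space of scores, and it occurs only in the analysis. It may therefore depend on both adjacent databases, and the algorithm needs neither added noise nor linear queries. Our contribution is this proof, and we claim no new rates. Appendix A gives further credits.

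## 2 Preliminaries and Definitions

A database is a tuple $x\in X^n$, and two databases are *adjacent* if they differ in one row. Throughout, $\mathcal Q$ is a finite set of at least two queries $q:X^n\to\mathbb R$ of *sensitivity* at most $\rho>0$. That is, $|q(x)-q(x')|\le\rho$ for adjacent $x,x'$. As in [6], probability spaces are discrete and we ignore numerical precision.

**Definition 2.1** (Differential Privacy [3, 4]). A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-differentially private* if
$$\Pr[\mathcal M(x)\in E]\le e^\varepsilon\Pr[\mathcal M(x')\in E]+\delta$$
for all adjacent $x,x'$ and all events $E$.

Any function of the output inherits this guarantee. Also, if $p,p'$ are the mass functions of $\mathcal M(x),\mathcal M(x')$, then taking $E=\{y:p(y)>e^\varepsilon p'(y)\}$ gives
$$\sum_y\min\{p(y),\,e^\varepsilon p'(y)\}\ \ge\ 1-\delta. \tag{1}$$

**Scores.** A *score* on a nonempty countable set $Y$ is a function $s:Y\to\mathbb R$ with $\sum_z e^{s(z)}<\infty$. As in the exponential mechanism [11], it defines the distribution
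$$D[s](y)=\frac{e^{s(y)}}{\sum_z e^{s(z)}}.$$

**Parameters.** Given $\varepsilon,\kappa>0$, define $\sigma,r>0$ by
$$\varepsilon=\sigma\sqrt{2\kappa}+\sigma^2/2,\qquad r=\sqrt{2\kappa}/\sigma. \tag{2}$$
Thus $\sigma=\sqrt{2\kappa+2\varepsilon}-\sqrt{2\kappa}$, and $1/\sigma\le\sqrt{2(\kappa+\varepsilon)}/\varepsilon$.

## 3 Composition

### 3.1 A Three-Point Inequality

Think of $s_i$ and $s_i'$ as the scores used for the $i$-th draw on two adjacent databases. The third score $s_i^*$ exaggerates their difference.

**Lemma 3.1.** *For $i=1,\dots,N$, let $s_i,s_i'$ be scores on a set $Y_i$ with $|s_i-s_i'|\le\sigma/\sqrt N$ everywhere, and put $s_i^*=s_i+r(s_i-s_i')$. Then for all $y_1\in Y_1,\dots,y_N\in Y_N$,*
$$\prod_i D[s_i](y_i)\ \le\ e^{\varepsilon}\prod_i D[s_i'](y_i)\ +\ e^{-\kappa}\prod_i D[s_i^*](y_i).$$

*Proof.* Let $d_i=s_i-s_i'$ and $f(\theta)=\sum_i\ln D[s_i+\theta d_i](y_i)$. The three products are $e^{f(0)}$, $e^{f(-1)}$ and $e^{f(r)}$.

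The $i$-th term of $f$ is an affine function of $\theta$ minus $\ln\sum_z e^{s_i(z)+\theta d_i(z)}$. The second derivative of this logarithm is the variance of $d_i$ under $D[s_i+\theta d_i]$, which is at most $\sigma^2/N$. (We may differentiate termwise because $d_i$ is bounded.) Hence $f(\theta)+\sigma^2\theta^2/2$ is convex. Comparing its slopes over $[-1,0]$ and $[0,r]$ gives
$$f(0)-f(-1)-\frac{\sigma^2}{2}\ \le\ \frac{f(r)-f(0)}{r}+\frac{\sigma^2r}{2}.$$
If $f(r)-f(0)\ge\kappa$, then $e^{f(0)}\le e^{-\kappa}e^{f(r)}$. Otherwise $f(0)-f(-1)\le\sigma^2/2+\kappa/r+\sigma^2r/2=\varepsilon$, and so $e^{f(0)}\le e^\varepsilon e^{f(-1)}$. □

### 3.2 Composition Theorems

The next two statements are not used in Section 4.

**Corollary 3.2.** *Suppose an algorithm makes at most $N$ draws, each from a distribution $D[s]$. Suppose the earlier outcomes determine whether there is another draw and what its options are. Suppose also that, with the earlier outcomes fixed, moving to an adjacent database changes each value of $s$ by at most $\sigma/\sqrt N$. Then the sequence of outcomes is $(\varepsilon,e^{-\kappa})$-differentially private.*

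*Proof.* Pad every run to length $N$ with draws that have a single option. Fix adjacent $x,x'$. The three products in Lemma 3.1 are the probabilities of $(y_1,\dots,y_N)$ in the run on $x$, the run on $x'$, and the run that makes each draw from $D[s_i^*]$. Sum the inequality over an event. The third probabilities sum to at most 1. □

In the general *$k$-fold adaptive composition* experiment of [6], an adversary names a mechanism and two adjacent databases in each of $k$ rounds. It receives the mechanism's output on the first database in Experiment 0, and on the second in Experiment 1. Its *view* consists of its coins and the $k$ outputs. The following implies [6, Theorem 3.3], which has $k\varepsilon_0(e^{\varepsilon_0}-1)$ in place of $k\varepsilon_0^2/2$. The proof is in Appendix B.

**Theorem 3.3** (Advanced Composition). *Let $\varepsilon_0>0$, $\delta\in[0,1)$ and $\delta'\in(0,1)$. If all the mechanisms are $(\varepsilon_0,\delta)$-differentially private, then the distributions $P,P'$ of the view in the two experiments satisfy $P(E)\le e^\varepsilon P'(E)+k\delta+\delta'$ for every event $E$, where*
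$$\varepsilon=\varepsilon_0\sqrt{2k\ln(1/\delta')}+k\varepsilon_0^2/2.$$

## 4 Boosting for Queries

**The Setup.** We write $\mathcal A(q)$ for the answer that a synopsis $\mathcal A$ gives to $q$. The answer is *$\lambda$-accurate* if $|\mathcal A(q)-q(x)|\le\lambda$.

**Definition 4.1** (Base Synopsis Generator [6]). A *$(k,\lambda,\eta,\beta)$-base synopsis generator* is a mechanism $\mathcal M(S,x)$ with the following property for every database $x$ and every distribution $D$ on $\mathcal Q$. With probability at least $1-\beta$ over $S\sim D^k$ and the coins of $\mathcal M$, its output is $\lambda$-accurate on a set of queries of $D$-mass at least $1/2+\eta$. It is $(\varepsilon_{base},\delta_{base})$-differentially private if $\mathcal M(S,\cdot)$ is so for every fixed $S$.

A generator with advantage $\eta$ also has every smaller advantage, so we take $0<\eta\le1/3$.

**Overview.** Figure 1 is the algorithm of [6]. Its variables there are $a_{t,q}=1-2\ell_t(q)$ and $\alpha=\frac12\ln b$. A query gains weight when it is answered badly, and the gain varies slowly with the error. The first property gives accuracy, and the second lets us apply Lemma 3.1. We set
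$$b=\frac{1+2\eta}{1-2\eta},\qquad T=\left\lceil\frac{\ln|\mathcal Q|}{2\eta^2}\right\rceil,\qquad \mu=\frac{\rho\,T\sqrt{kT}\,\ln b}{\sigma}.$$

> For $t=1,\dots,T$:
>
> 1. Let $s_t=(\ln b)\sum_{j<t}\ell_j$, a score on $\mathcal Q$. Draw a sequence $S_t$ of $k$ independent queries from $D[s_t]$.
> 2. Compute $\mathcal A_t\leftarrow\mathcal M(S_t,x)$.
> 3. For each $q\in\mathcal Q$, let $\ell_t(q)$ be $\big(|\mathcal A_t(q)-q(x)|-\lambda\big)/\mu$, clipped to $[0,1]$.
>
> Output $(\mathcal A_1,\dots,\mathcal A_T)$. Answer $q$ by the median of $\mathcal A_1(q),\dots,\mathcal A_T(q)$.

Figure 1: **The booster of [6]**

**Theorem 4.1** (Boosting for Queries). *For all $\varepsilon,\kappa>0$, the algorithm of Figure 1 runs for $T=O(\log|\mathcal Q|/\eta^2)$ rounds and has the following guarantees.*

1. *If $\mathcal M$ is a $(k,\lambda,\eta,\beta)$-base synopsis generator, then with probability at least $1-T\beta$ every query in $\mathcal Q$ receives a $(\lambda+\mu)$-accurate answer, where*
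$$\mu=O\!\left(\frac{\rho\,\sqrt k\,\sqrt{\kappa+\varepsilon}\,\log^{3/2}|\mathcal Q|}{\varepsilon\,\eta^2}\right).$$
2. *If $\mathcal M$ is $(\varepsilon_{base},\delta_{base})$-differentially private, then the output is $(\varepsilon+T\varepsilon_{base},\ e^{-\kappa}+T\delta_{base})$-differentially private.*

Taking $\beta=e^{-\kappa}$ gives [6, Theorem 4.1], with $\eta^{-2}$ in place of $\eta^{-4}$ and with $e^{-\kappa}$ in place of $Te^{-\kappa}$ in the privacy guarantee. That statement writes $\sqrt\kappa$ for $\sqrt{\kappa+\varepsilon}$, under its convention that $\varepsilon$ is a small constant and $\kappa$ is a security parameter. Appendix C shows that some such convention is necessary.

*Proof.* The bound on $\mu$ follows from $\ln b\le b-1\le12\eta$ and the bound on $1/\sigma$ after (2).

**Accuracy.** Except with probability $T\beta$, in every round $t$ the function $\ell_t$ vanishes on a set of $D[s_t]$-mass at least $1/2+\eta$. Assume this, and let $W_t=\sum_q b^{\ell_1(q)+\dots+\ell_t(q)}$. Then $W_0=|\mathcal Q|$ and
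$$\frac{W_t}{W_{t-1}}=\sum_q D[s_t](q)\,b^{\ell_t(q)}\le\Big(\frac12+\eta\Big)+\Big(\frac12-\eta\Big)b=1+2\eta.$$
Suppose the median answer to some $q$ errs by more than $\lambda+\mu$. Then $\ell_t(q)=1$ in at least $T/2$ rounds, so $b^{T/2}\le W_T\le|\mathcal Q|(1+2\eta)^T$. This gives $|\mathcal Q|\ge(1-4\eta^2)^{-T/2}>e^{2\eta^2T}\ge|\mathcal Q|$, a contradiction.

**Privacy.** Fix adjacent $x,x'$. We prove the guarantee for the whole transcript $v=(S_1,\mathcal A_1,\dots,S_T,\mathcal A_T)$. Let $s_t,s_t'$ be the scores computed from the synopses in $v$ using $x$ and $x'$ respectively, and put $s_t^*=s_t+r(s_t-s_t')$. Replacing $x$ by $x'$ moves each $\ell_j(q)$ by at most $\rho/\mu$, so
$$|s_t-s_t'|\le T(\ln b)\rho/\mu=\sigma/\sqrt{kT}.$$

Write $g_t=\Pr[\mathcal M(S_t,x)=\mathcal A_t]$ and
$$F(v)=\prod_t\prod_{q\in S_t}D[s_t](q),\qquad G(v)=\prod_t g_t,$$
where queries are counted with multiplicity. Define $g_t',F',G'$ in the same way from $x'$, and $F^*$ from the scores $s_t^*$. The transcript has distribution $FG$ on $x$ and $F'G'$ on $x'$. The product $F^*G$ is also a probability distribution. Indeed, $s_t^*$ depends only on $x$, $x'$ and the earlier synopses, so $F^*G$ describes the run that samples from $D[s_t^*]$ and calls $\mathcal M$ on $x$.

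Let $H(v)=\prod_t\min\{g_t,\,e^{\varepsilon_{base}}g_t'\}$, so that $H\le e^{T\varepsilon_{base}}G'$ and $H\le G$. Lemma 3.1 with $N=kT$ says that $F\le e^\varepsilon F'+e^{-\kappa}F^*$. Multiplying by $H$, we obtain
$$FH\ \le\ e^{\varepsilon+T\varepsilon_{base}}\,F'G'+e^{-\kappa}\,F^*G. \tag{3}$$

It remains to compare $FH$ with $FG$. In the run on $x$, imagine flagging round $t$, once $\mathcal A_t$ is drawn, with probability $1-\min\{g_t,e^{\varepsilon_{base}}g_t'\}/g_t$. By (1), each round is flagged with probability at most $\delta_{base}$. Moreover, $F(v)H(v)$ is the probability of producing $v$ with no flags. So for every event $E$, summing (3) gives
$$\Pr_x[v\in E]\ \le\ \sum_{v\in E}F(v)H(v)+T\delta_{base}\ \le\ e^{\varepsilon+T\varepsilon_{base}}\Pr_{x'}[v\in E]+e^{-\kappa}+T\delta_{base}.\qquad\square$$

## 5 An Application to Arbitrary Low-Sensitivity Queries

In [6], synopses for arbitrary low-sensitivity queries come from boosting a base generator built with Laplace noise and a generalization bound. The halving idea of the median mechanism [13] is a known alternative (see [5, 9]). We give a version that needs only Corollary 3.2. As in [7], it selects signed queries and never measures their values.

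Let $X$ be finite with $|X|\ge2$, and set
$$N=\lfloor n\log_2|X|\rfloor+1,\qquad L=\kappa+\ln(2N|\mathcal Q|),\qquad \gamma=\frac{\sigma}{\rho\sqrt N}.$$

> Start with $V=X^n$. While $V$ is nonempty:
>
> 1. For each $q\in\mathcal Q$, let $m(q)$ be the median of the values $q(z)$, $z\in V$.
> 2. Draw an option from $D[s]$. The options are $\bot$, with $s(\bot)=L$, and the pairs $(q,\tau)\in\mathcal Q\times\{\pm1\}$, with $s(q,\tau)=\gamma\tau\,(q(x)-m(q))$.
> 3. On $\bot$, output the first $z\in X^n$ minimizing $\max_q|q(z)-m(q)|$, and halt.
> 4. On $(q,\tau)$, replace $V$ by $\{z\in V:\tau\,(q(z)-m(q))>0\}$.
>
> If $V$ becomes empty, output a fixed database.

Figure 2: **Halving by selection**

**Theorem 5.1** (Synopses for Arbitrary Queries). *The algorithm of Figure 2 is $(\varepsilon,e^{-\kappa})$-differentially private. It uses $O(|X|^n|\mathcal Q|)$ query evaluations and arithmetic operations. With probability at least $1-e^{-\kappa}$, its output $z$ satisfies*
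$$\max_q|q(z)-q(x)|\le\frac{4L}{\gamma}=O\!\left(\frac{\rho\sqrt{n\log|X|}\,\sqrt{\kappa+\varepsilon}\,\big(\kappa+\log(N|\mathcal Q|)\big)}{\varepsilon}\right).$$

For $\kappa\ge\max\{1,\varepsilon\}$, this is within the bound $\tilde O\big(\rho\sqrt{n\log|X|}\,\kappa^{3/2}\log^{3/2}|\mathcal Q|/\varepsilon\big)$ of [6, Theorem 5.4].

*Proof.* Step 4 keeps at most half of $V$. So there are at most $N$ draws, and the successive sizes of $V$ sum to at most $2|X|^n$. With linear-time median selection, this gives the running time.

**Accuracy.** Call an option *poor* if its score is at least $L$ below the maximum. Each draw has at most $2|\mathcal Q|$ poor options, each of probability at most $e^{-L}$. So, except with probability $2N|\mathcal Q|e^{-L}=e^{-\kappa}$, no poor option is ever drawn. Assume this.

The maximum score is at least $s(\bot)=L$, so every pair drawn has positive score. This means that $x$ is never removed from $V$, and so the algorithm ends by drawing $\bot$. Since $\bot$ is not poor, all scores are then below $2L$, that is, $\max_q|q(x)-m(q)|<2L/\gamma$. The output $z$ fits $m$ at least as well as $x$ does, and the triangle inequality gives the bound.

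**Privacy.** The outcomes of the draws determine $V$, $m$ and the output. With the earlier outcomes fixed, each score has sensitivity at most $\gamma\rho=\sigma/\sqrt N$. Apply Corollary 3.2. □

## A Additional Related Work

The distribution $D[s^*]$ is proportional to $D[s]^{1+r}D[s']^{-r}$. This is the exponential tilt behind Cramér–Chernoff bounds, and its normalizer defines the Rényi divergence of order $1+r$. Lemma 3.1 is thus a pointwise counterpart of the moment method, and the constant in Theorem 3.3 is the one obtained in [1]. Vovk [16] compares two forecasters along a single sequence of outcomes using such products of powers of their densities.

The curvature bound in the proof of Lemma 3.1 appears, for scores affine in a histogram, in [17, Equations (2.10)–(2.11)]. Fitzsimons [7] bounds transcript likelihoods pointwise by likelihoods under surrogate inputs that need not be databases, for the purpose of proving accuracy.

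Truncating a distribution as in (1) is standard. So is the reduction from approximate to pure privacy in Appendix B; see [10] and [15, Section 4.3].

## B Composition, Continued

*Proof of Theorem 3.3.* Put $\kappa=\ln(1/\delta')$, so that (2) holds with $\sigma=\varepsilon_0\sqrt k$. We may fix the adversary's coins and average over them at the end.

Given the outputs so far, let $p,p'$ be the distributions of the next output in the two experiments. Put
$$m=\min\{p,p'\},\qquad u=\min\{p,e^{\varepsilon_0}p'\},\qquad u'=\min\{p',e^{\varepsilon_0}p\}.$$
Both $u$ and $u'$ lie between $m$ and $e^{\varepsilon_0}m$, and by (1) both have total mass at least $1-\delta$. Move the heavier one along the line segment towards $m$ until the two have the same mass $c\in[1-\delta,1]$. We still have $u\le p$, $u'\le p'$ and $m\le u,u'\le e^{\varepsilon_0}m$. So on the support of $m$, the scores $s=\ln u$ and $s'=\ln u'$ differ by at most $\varepsilon_0=\sigma/\sqrt k$. They satisfy $u=c\,D[s]$ and $u'=c\,D[s']$.

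For a view $v=(y_1,\dots,y_k)$, index these objects by the round, and let $U(v)=\prod_iu_i(y_i)$. Let $P^*$ be the distribution of the view when each output is drawn from $D[s_i^*]$. If $U(v)>0$, multiplying the inequality of Lemma 3.1 by $\prod_ic_i\le1$ gives
$$U(v)\le e^\varepsilon P'(v)+\delta'P^*(v).$$
This also holds when $U(v)=0$. Finally, $U\le P$, and summing out $y_k,\dots,y_1$ in turn shows that $U$ has total mass at least $(1-\delta)^k\ge1-k\delta$. Hence
$$P(E)\le U(E)+k\delta\le e^\varepsilon P'(E)+\delta'+k\delta.\qquad\square$$

## C Large Values of $\varepsilon$

The factor $\sqrt{\kappa+\varepsilon}$ in Theorem 4.1 cannot be replaced by $\sqrt\kappa$ for all $\varepsilon$. Take $n=1$, $X=\{0,1\}$, and the twelve queries $q_j(x)=x+j$ for $j=1,\dots,12$. Let the base generator ignore $x$ and answer each $q_j$ by $j+1/2$, except that it answers one least frequently sampled query $q_j$ by $j$. Let it also attach its sample to the synopsis.

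This generator is $(0,0)$-differentially private. The exceptional query has sample frequency at most $1/12$, so by a Chernoff bound its true mass exceeds $1/6$ with probability $e^{-\Omega(k)}$. It is therefore a $(k,1/2,1/3,e^{-\Omega(k)})$-base synopsis generator.

Here $T$ is a constant. Fix $\kappa$ with $Te^{-\kappa}\le1/2$. If $\mu=O(\sqrt{k\kappa}/\varepsilon)$ sufficed, then some $\varepsilon=O(\sqrt k)$ would give $\mu\le1/2$. The second-round distribution would then give the first round's exceptional query mass $1/12$ when $x=0$ and $5/16$ when $x=1$. The output would reveal $x$ with error probability $e^{-\Omega(k)}$. For large $k$, this contradicts $(O(\sqrt k),1/2)$-differential privacy.
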